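# Can small filters make a scale-invariant model of natural images?

Claude

*Autonomous unpublished manuscript*

## Abstract

*Natural images have a $1/f^2$ power spectrum, and their filter responses stay heavy tailed when they are blurred and subsampled. A Field of Experts (FOE) sees only small patches, and existing theorems say that broad classes of such models become Gaussian at coarse scales.*

*We show that locality does not force this. Take any Mumford–Gidas random wavelet expansion that has finite variance and is symmetric under contrast reversal. We construct an FOE with three fixed filters, of size at most $2\times2$, whose scaling limit is exactly this expansion plus independent Gaussian $1/f^2$ noise that is as weak as we like. The potentials are positive, even, bounded and analytic, but they do not decay at infinity. The model is nevertheless normalizable, its infinite-volume limit is mixing, and its pixel differences have finite moments of all orders. We also show that some Gaussian noise is unavoidable in any ergodic FOE whose energies are twice differentiable and satisfy a moment condition.*

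## 1. Introduction

Two statistics of natural images are especially robust. Power falls with frequency as $1/f^2$, and the histogram of a zero-mean filter keeps nearly the same heavy-tailed shape at every scale. A good prior should have both properties.

Many priors in low-level vision have the form

$$\Pr(x)=\frac1Z\prod_{k}\prod_{v}\Psi_k\big(w_kx(v)\big),\tag{1}$$

where $w_kx(v)$ is the response of the $k$th filter at pixel $v$. Zhu and Mumford [17] sought scale invariance by placing filters at several scales, and learned inverted potentials that reward large responses. Roth and Black [13] learned small filters that look unlike derivatives. Weiss and Freeman [16] bounded $Z$ for Gaussian scale mixture (GSM) potentials and traced both findings to the $1/f^2$ spectrum.

Small filters easily produce that spectrum. Heavy tails are harder, because a coarse response averages many pixels and one expects a central limit theorem. For derivative filters, a Gaussian limit has been proved for uniformly convex energies [12], for certain non-convex perturbations [5], and for GSM potentials with scales in a compact range [2]. It has also been proved for finite-range interactions at low temperature [1]. See [3] for recent work and further references.

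Non-Gaussian scale-invariant fields do exist in the continuum. One example is the loop nesting field [10]. The standard examples in vision are the random wavelet expansions of Mumford and Gidas [11], which add up random objects of all sizes. These fields are defined through arbitrarily large objects, with no local energy.

In this paper we show that every contrast-symmetric wavelet expansion of finite variance is, up to weak Gaussian noise, the scaling limit of a model of the form (1) with three small filters. To our knowledge, this is the first ergodic model with finite filters and strictly positive potentials that is shown to have a non-Gaussian $1/f^2$ limit. Like the inverted potentials of [17], our potentials do not decay, and the proof depends on this.

## 2. Analysis

All filters have finite support and sum to zero, so images are taken modulo an additive constant. Equation 1 defines the model on the $N\times N$ torus. On $\mathbb Z^2$ we use *Gibbs measures*: laws of pixel differences under which any finite set of pixels, given the rest, has conditional density proportional to (1). Equivalently, for every finitely supported $p$ and every $\varphi\ge0$,

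$$\mathbb E\big[\varphi(x+p)\,e^{-\Delta_p(x)}\big]=\mathbb E\,\varphi(x).\tag{2}$$

Here $E_k=-\ln\Psi_k$, and $\Delta_p(x)$ is the change in the energy $\sum_{k,v}E_k(w_kx(v))$ when $p$ is added to $x$.

A *test function* is a smooth, compactly supported $f$ on $\mathbb R^2$ with $\int f=0$. Its response at scale $R$ is

$$X_R(f)=\int x(\lfloor Ru\rfloor)f(u)\,du=\sum_v x(v)f_R(v),$$

where $f_R(v)$ is the integral of $f$ over $(v+[0,1)^2)/R$. A field has *spectrum* $S$ if its response to $f$ has variance $(2\pi)^{-2}\int|\hat f|^2S$.

### 2.1. Random wavelet expansions

Let $\nu$ be a measure on $L^2(\mathbb R^2)\setminus\{0\}$ such that

$$\nu\text{ is invariant under }\psi\mapsto-\psi,\qquad \int\|\psi\|_2^2\,d\nu<\infty.\tag{3}$$

The expansion $\Phi$ is the sum of the functions $\psi((\cdot-y)/\lambda)$ over a Poisson process of intensity $dy\,\lambda^{-3}d\lambda\,d\nu(\psi)$. Precisely, $\mathbb Ee^{i\Phi(f)}=e^{-\Lambda(f)}$, where

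$$\Lambda(f)=\iiint\Big[1-\cos\int\psi\Big(\frac{u-y}{\lambda}\Big)f(u)\,du\Big]\,dy\,\frac{d\lambda}{\lambda^3}\,d\nu(\psi).$$

This field is stationary and scale invariant. Its spectrum $\iint\lambda|\hat\psi(\lambda\omega)|^2d\lambda\,d\nu$ is homogeneous of degree $-2$. By (3) the spectrum is integrable on the unit circle, so every response has finite variance.

A nondegenerate response is infinitely divisible with a nonzero Lévy measure. Its log moment generating function therefore grows at least exponentially, and its tails are heavier than those of any Gaussian.

### 2.2. Gaussian scale mixture Fields of Experts

The models studied in [16] cannot produce such tails, whatever their filters.

**Observation 1:** Suppose each $\Psi_k$ is a finite mixture of zero-mean Gaussians. Then every limit in law of responses $X_R(f)$ of the torus models has sub-Gaussian tails.

**Proof:** Given the mixture components, the response is a centered Gaussian. Its variance lies in some interval $[V,\,V\sigma_{\max}^2/\sigma_{\min}^2]$ that does not depend on the components. Tightness keeps $V$ bounded. ∎

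### 2.3. General Fields of Experts

We use two derivatives and one asymmetric $2\times2$ filter:

$$w_1x(v)=x(v+e_1)-x(v),\qquad w_2x(v)=x(v+e_2)-x(v),$$

$$w_3x(v)=w_1x(v)+3\,w_1x(v+e_2)+9\,w_2x(v).\tag{4}$$

**Theorem 1:** Let $\nu$ satisfy (3) and let $\sigma>0$. There are strictly positive, even, bounded, real-analytic potentials $\Psi_1,\Psi_2,\Psi_3$, which need not decay at infinity, such that the FOE with filters (4) has the following properties.

1. It is normalizable on every torus with $N\ge3$. As $N\to\infty$ it converges to a translation-invariant, mixing Gibbs measure, under which pixel differences have finite moments of all orders.
2. Under this measure, as $R\to\infty$,
$$X_R(f)\longrightarrow\Phi(f)+G(f)$$
jointly in law for any finite set of test functions, and the variances converge. Here $G$ is a centered stationary Gaussian field independent of $\Phi$. Its spectrum is homogeneous of degree $-2$ and at most $2\sigma^2/|\omega|^2$.

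The proof occupies sections 3 and 4. We first show that $G$ cannot be dropped.

**Theorem 2:** Consider any finite set of filters, with energies $E_k\in C^2$. Take an ergodic, translation-invariant Gibbs measure with
$$\mathbb E\sup_{|t|\le1}|E_k''(w_kx(0)+t)|<\infty\quad\text{for all }k.$$
If $f\neq0$, every subsequential limit in law of $X_R(f)$ is the convolution of a nondegenerate Gaussian with another law.

**Proof:** We adapt the argument for Hájek's convolution theorem [8]. Let $p(v)=f(v/R)$. Adding $tp$ to $x$ adds $t\alpha+o(1)$ to $X_R(f)$, where $\alpha=\int f^2$. Each $w_kp$ is supported on $O(R^2)$ pixels and equals $R^{-1}$ times a smooth function of $v/R$, up to $O(R^{-2})$. Taylor's formula and the ergodic theorem give

$$\Delta_{tp}=tS_R+\tfrac12t^2I+o(1)\quad\text{in probability},$$

where $S_R$ is the first-order term and $I$ is a constant.

By (2), $\mathbb Ee^{-\Delta_{\pm p}}=1$, so $S_R$ is tight. Again by (2), $\mathbb E[e^{-\Delta_{tp}};\Delta_{tp}<-K]=\Pr(\Delta_{-tp}>K)$, so $e^{-\Delta_{tp}}$ is uniformly integrable. Any joint limit $(X,S)$ of $(X_R(f),S_R)$ therefore satisfies

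$$\mathbb E\big[e^{i\lambda(X+t\alpha)}e^{-tS-t^2I/2}\big]=\mathbb Ee^{i\lambda X}$$

for real $\lambda$ and $t$. By analyticity this also holds for complex $t$. Taking $\lambda=0$ shows that $S$ is a centered Gaussian of variance $I$. If $I=0$, the identity fails for small $\lambda\ne0$. So we may put $t=i\lambda\alpha/I$, which gives

$$\mathbb Ee^{i\lambda X}=e^{-\lambda^2\alpha^2/2I}\;\mathbb Ee^{i\lambda(X-\alpha S/I)}.\qquad∎$$

**Corollary 1:** No model as in Theorem 2 has $\Phi$ itself as its scaling limit.

**Proof:** By dominated convergence, $\Lambda(\lambda f)=o(\lambda^2)$ as $\lambda\to\infty$. ∎

### 2.4. Summary: how can small filters draw large objects?

Our potentials are sums of Gaussian bumps, and the bump in which a response falls acts as a hidden symbol. The filters are overcomplete, so neighboring symbols must fit together or pay a large penalty. The symbols fit only when they form thin wire frames, which measure their own length with counters, as in tile assembly [14]. The image jumps across the wires by prescribed amounts, so each frame draws one object.

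At coarse scales the wires vanish and the objects remain. Broken frames are rare, and contribute only to the Gaussian noise.

## 3. The Wire Frame Construction

By rescaling intensities we may take $\sigma=1$. We fix a large absolute constant $K_0$, and all inequalities below assume that it is large enough. The letters $c$ and $c_p$ denote constants that do not depend on $K_0$, $N$ or $\nu$.

### 3.1. Objects

Let $\nu'$ be the image of $\lambda^{-3}d\lambda\,d\nu(\psi)$, restricted to $1\le\lambda<3$, under $(\lambda,\psi)\mapsto\psi(\cdot/\lambda)$. Then $\nu'$ satisfies (3). The field $\Phi$ consists of the functions $\psi((\cdot-y)/3^\ell)$, with intensity $9^{-\ell}dy\,d\nu'$ at each *level* $\ell\in\mathbb Z$.

Define $\Pi_n\psi$ as follows. Average $\psi$ over the squares of the grid $3^{-n}\mathbb Z^2$, set it to zero outside $[-3^n,3^n)^2$, clip it to $[-n,n]$, and round toward zero to a multiple of $9^{-n}$. This map is odd, has finite range and does not increase the norm. Also $\Pi_0=0$, and by dominated convergence

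$$\varepsilon_n=\int\|\psi-\Pi_n\psi\|_2^2\,d\nu'\to0 .$$

Choose a nondecreasing sequence $n(\ell)\to\infty$ with these properties:

- $n(\ell)=0$ for $\ell<K_0$.
- The sum of $\varepsilon_n$ over the distinct values taken is finite.
- If $n=n(\ell)>0$, then $T=2\cdot9^n+2$, the size of the range of $\Pi_n$, and $\nu'(\Pi_n\psi\ne0)$ are all at most $\ell$.

An *object* $o$ is a level $\ell$ together with a function $\varphi\neq0$ whose *activity*

$$z_o=9^{-\ell}\,\nu'(\Pi_{n(\ell)}\psi=\varphi)$$

is positive. Replacing $\varphi$ by $-\varphi$ gives an object $-o$ of the same activity.

Put $m=\ell-n(\ell)$ and $r=3^m$. Let $h_o(v)=\varphi(v/3^\ell)$, translated so that it is constant on each of the $T^2$ tiles of side $r$ in $[0,Tr)^2$, and zero on the outermost tiles and beyond.

Let $K_b=(5/4)^bK_0$ and $L_b=\lceil5^{K_b}\rceil$. *Band* $b$ consists of the objects with $K_b\le\ell<K_{b+1}$. In this band,

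$$Tr+2\le L_b,\qquad\sum_o z_o\le8^{-K_b}.\tag{5}$$

### 3.2. Labels

Each object labels pixels in two *channels*, horizontal and vertical. For $1\le i<T$, horizontal *wire* $i$ consists of the pixels

$$(t,\;ir-m+1+a),\qquad 0\le t<Tr,\quad0\le a<m.$$

We call $a$ the *lane*. Write $t=qr+\sum_{a<m}t_a3^a$ with ternary digits $t_a$. The label of the pixel records the channel, the data $(o,i,a,q,t_0,t_a)$, and two flags. The first flag says whether $t_0,\dots,t_{a-1}$ are all 2, and the second whether they are all 0. All other pixels are blank in this channel. The vertical channel is defined by exchanging the coordinates.

The pixels $(qr,ir)$ with $1\le q,i<T$ are *knots*. Each of the two labels at a knot occurs nowhere else in the object, and we call them *partners*.

Band $b$ has at most $K_b^6$ labels. Replacing $o$ by $-o$ turns a label $\alpha$ into a label $-\alpha$. We form the free abelian group with one generator for each such pair, writing $[-\alpha]=-[\alpha]$ and $[\text{blank}]=0$.

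An ordered pair of labels or blanks is *legal* in a given direction if it occurs on neighboring pixels in that direction, in one channel of some object.

**Observation 2:** In a given channel and direction, a legal pair $(\alpha,\beta)$ is determined by $[\beta]-[\alpha]$. This element has coefficients in $\{0,\pm1\}$.

**Proof:** Across a wire, the lane increases by one. A blank precedes only lane 0 and follows only lane $m-1$. Along a wire, $t_0$ increases by one modulo 3. A blank precedes only $t_0=0$ and follows only $t_0=2$. So unless both are blank, $\alpha\ne\pm\beta$ and $(\beta,\alpha)$ is illegal. The only other pair with the same difference is $(-\beta,-\alpha)$, which is illegal too. ∎

**Counter Lemma:** Consider a labelling of one channel and a nonblank pixel $v$. Suppose all neighboring pairs within distance $m+2$ of $v$ are legal. Then $v$ lies in a translate of a unique cross-section of a wire. This gives it an *address* $(o,u)$, where $u$ is the corresponding pixel of $o$. Each neighbor $v+e$ carries the label of $u+e$, and if nonblank it has address $(o,u+e)$.

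**Proof:** Take the horizontal channel. Vertical pairs force a full column of $m$ lanes, with common $o,i,q,t_0$ and correctly computed flags. Its digits spell a unique $t$.

Suppose some right neighbor of the column is nonblank. Then it lies in an aligned column $t'$ of the same wire. The pair in lane $a$ forces $t'_a$ to be $t_a$ plus the first flag, modulo 3. The pair in the top lane forces $q'=q+1$ if all digits are 2, and $q'=q$ otherwise. Hence $t'=t+1$.

If all right neighbors are blank, the top lane forces $t=Tr-1$. The left side is the same, with the second flag detecting $t=0$. ∎

### 3.3. Potentials

A *$k$-symbol* $s$ of band $b$ is a labelling of the support of $w_k$ in both channels, subject to two rules.

- In each channel it is blank or copied from some place in some object of the band. The two channels may use different objects.
- A knot label appears at a pixel only together with its partner.

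Let $\langle s\rangle$ be the result of applying $w_k$ formally to the sum of the group elements in the two channels. By Observation 2, $\langle s\rangle$ determines $s$ when $k=1,2$. For a 3-symbol,

$$\langle s\rangle=\langle\text{bottom}\rangle+3\langle\text{top}\rangle+9\langle\text{left}\rangle.\tag{6}$$

Balanced ternary expansions are unique, so $\langle s\rangle$ determines these three sides, and hence $s$. This is the reason for the coefficients in (4).

The derivative $w_2h_o$ vanishes except between the top two lanes of a horizontal wire, where it depends only on $o,i,q$. So it defines a *jump* $J(s)$ for each 2-symbol, read from the horizontal channel. In the same way, $w_1h_o$ defines $J(s)$ for 1-symbols, read from the vertical channel. For 3-symbols, define $J$ by the combination in (6). In all cases $|J|\le40K_b$.

Next choose a homomorphism $\kappa_b$ from the group of band $b$ to $G_b\mathbb Z$ that is nonzero on every nonzero element of $\ell^1$ norm at most 100. Choosing the images of the generators greedily gives $|\kappa_b[\alpha]|\le K_b^cG_b$. Put

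$$\mathrm{val}(s)=\kappa_b\langle s\rangle+J(s),\qquad G_b=2K_b^3+14\sum_{b'<b}M_{b'},$$

where $M_b$ is the largest of the numbers $|\mathrm{val}(s)|$ and $|\kappa_b[\alpha]|$ in band $b$. Then $M_b\le K_b^c(1+\sum_{b'<b}M_{b'})$. Since $b\le c\ln K_b$, it follows that

$$M_b\le\exp(c\ln^2K_b).\tag{7}$$

Give a 3-symbol weight $\mu(s)=z_o$ if its lower left pixel carries the labels of the knot $(r,r)$ of $o$. Give all other symbols weight 1. The potentials are

$$\Psi_k(t)=\sum_{(s_b)}\Big(\prod_b\mu(s_b)\Big)\exp\Big[-\tfrac12\Big(t-\sum_b\mathrm{val}(s_b)\Big)^2\Big].\tag{8}$$

The sum is over all choices of one $k$-symbol per band, with finitely many nonblank.

Two different choices have centers at least 1 apart, as one sees from the highest band in which they differ. The weights are at most 1. Thus $\Psi_k$ is bounded and analytic, and it is clearly positive and even.

Write $W=(w_1,w_2,w_3)$. Let $\kappa_o(v)$ be the sum of $\kappa_b[\alpha]$ over the two labels of $o$ at $v$. The symbols of $o$ then have values $\eta_o=W(h_o+\kappa_o)$. Its wires cover at most $c\ell^33^\ell$ pixels, and level $\ell$ has total activity at most $\ell9^{-\ell}$. By (7),

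$$\sum_oz_o\big(\|\eta_o\|_p^p+\|\kappa_o\|_p^p\big)<\infty\qquad\text{for every }p\ge1.\tag{9}$$

### 3.4. Defects

Expanding (1) with (8) gives a sum over *configurations* $s$, which assign a symbol to every band, filter and position. Let $\mu(s)$ be the product of the weights, and let $\eta_s(k,v)$ be the sum of the values at $(k,v)$. Define

$$d\eta(v)=\begin{pmatrix}\eta(3,v)-\eta(1,v)-3\eta(1,v+e_2)-9\eta(2,v)\\ \eta(1,v)+\eta(2,v+e_1)-\eta(1,v+e_2)-\eta(2,v)\end{pmatrix}.$$

Then $dW=0$ and $\|d\|^2\le14^2+4^2<250$.

A *cell* is a triple consisting of a band, a channel and a unit square $v$. It sees that channel of five symbols: the 3-symbol of the square and the symbols on its four sides. The cell is *occupied* if it sees anything nonblank. It is a *defect* if some side disagrees with the 3-symbol in that channel.

**Defect Lemma:** If there is no defect at $v$, then $d\eta_s(v)=0$. If $b$ is the highest band with a defect at $v$, then $|d\eta_s(v)|\ge K_b^3$.

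**Proof:** Consider a band with no defect at $v$. Its $\kappa_b$ terms cancel, and so do its jumps in the first component. In the second component, the horizontal channel contributes the mixed difference $w_1w_2h_o$ at the place from which it was copied. This vanishes unless the upper right pixel is a knot. The vertical channel contributes the analogous term with the opposite sign. At a knot, the partner rule makes the two cancel.

Now consider band $b$, and apply $d$ to its formal elements $\langle\cdot\rangle$. Suppose the result is zero. By uniqueness in (6), the first component forces three sides to agree with the 3-symbol. The second component then forces the fourth to agree, so there is no defect, a contradiction.

Hence some component is nonzero. It has $\ell^1$ norm at most 100, so its image under $\kappa_b$ has size at least $G_b$. The jumps and the lower bands change this by at most $560K_b+14\sum_{b'<b}M_{b'}$. ∎

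## 4. The Partition Function and the Scaling Limit

Let $Q$ be the orthogonal projection onto the range of $W$, and let $P=1-Q$. Integrating out $x$ gives configuration $s$ a weight proportional to $\mu(s)e^{-\|P\eta_s\|^2/2}$. Given $s$, the vector $Wx$ is Gaussian with mean $Q\eta_s$ and covariance $Q$.

The projection $P$ is not local. As in the analysis of Coulomb gases [7, 6], we split off a local part and represent the rest by a Gaussian field. Since $d=dP$, the operator $C=P-d^Td/250$ satisfies $0\le C\le P$. Let $\xi\sim N(0,C)$, and put

$$z(s)=\mu(s)e^{-\|d\eta_s\|^2/500},\qquad\Xi(\theta)=\sum_sz(s)e^{i(\eta_s,\theta)}.$$

If $\Xi(0)<\infty$, then $Z$ is finite, and for any vector $j$,

$$\mathbb Ee^{i(Wx,j)}=e^{-\|Qj\|^2/2}\;\frac{\mathbb E\,\Xi(\xi+Qj)}{\mathbb E\,\Xi(\xi)}.\tag{10}$$

### 4.1. Intact and broken frames

Link two occupied cells in each of the following cases:

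- They have the same band and channel, and share a side that is nonblank in that channel.
- They have the same band and square, and one of the five symbols contains a knot label.
- They are defects at the same square.

A *frame* is a configuration whose occupied cells form one linked component. It is *broken* if it has a defect, and *intact* otherwise. Two frames are *compatible* if they share no occupied cell and have no defects at a common square.

Every configuration splits uniquely into pairwise compatible frames, and every finite compatible family can be superposed. Under superposition $\eta$ is additive. The weight $z$ is multiplicative, because by the Defect Lemma at most one frame has $d\eta(v)\ne0$ at any square.

A *segment* of band $b$ is a row of $L_b$ consecutive horizontal-channel cells, or a column of $L_b$ consecutive vertical-channel cells. Let $|\gamma|_b$ be the least number of segments covering the occupied cells of $\gamma$ in band $b$. An object needs at most $K_b^3$ segments.

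**Frame Lemma:** Every intact frame is a translate of an object $o$, projected to the torus, and has weight $z_o$. For a broken frame $\gamma$ with $D_b$ defects in band $b$:

1. $|\gamma|_b\le cK_b^5D_b$, and every occupied cell of band $b$ is within distance $2L_b$ of a defect of band $b$.
2. The defects form a connected set, if we join defects at the same square and also defects of a common band $b$ within distance $5L_b$.
3. At most $\prod_be^{cK_b^3D_b}$ frames have the same defects as $\gamma$.

**Proof:** Call an occupied cell of band $b$ *near* if a defect of that band lies within distance $2K_b$, and *far* otherwise. Around a far cell, the symbols agree on a labelling of the pixels, and all neighboring pairs are legal. The Counter Lemma, applied to the periodic lift, gives the cell an address in an object. This address determines the contents of the cell and its links.

Linked far cells have matching addresses. Across a side this follows from the Counter Lemma, and at a knot it follows from the uniqueness of knot labels. So each component of far cells is a translate of part of an object. If there are no defects, this part is closed under links and is the whole object.

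In a broken frame, different bands are linked only at defects. Hence each component of far cells is linked to a near cell of its own band. There are at most $cK_b^2D_b$ near cells and far components in band $b$, which gives statement 1.

For statement 2, follow a path of links. Replace each cell on it by a nearest defect of its band.

For statement 3, a frame is determined by its defects, the contents of its near cells, and the addresses of the far cells linked to them. This concerns $cK_b^2$ positions per defect, with at most $e^{cK_b}$ choices for each. ∎

Define

$$A(\gamma)=\sum_b\big(D_b+0.7^{K_b}|\gamma|_b\big),\qquad\beta(\gamma)=1+\sum_bK_b^2D_b.$$

An intact frame of band $b$ has $A\le A_b:=K_b^3\,0.7^{K_b}\le1$. A broken frame has $A\le2\sum_bD_b$.

**Observation 3:** For every frame $\gamma$,

$$\sum_{\gamma'\text{ incompatible with }\gamma}z(\gamma')\,e^{A(\gamma')+\beta(\gamma')}\le A(\gamma).$$

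**Proof:** We have $2\sum_{b'\le b}K_{b'}^5\le K_b^6/500$. So the Defect Lemma gives $z(\gamma')\le\prod_be^{-K_b^5D_b}$. By the Frame Lemma, the sum of $ze^{A+\beta}$ over frames with a given nonempty set of defects is at most $\prod_bq_b^{D_b}$, where $q_b=e^{-K_b^4}$.

Now sum over connected sets of defects that contain a given cell of band $b$, bounding each set by a rooted spanning tree. The total is at most $2q_b$. This follows by induction on the depth of the tree, since $cL_b^2q_b+4\sum_{b'}q_{b'}\le\ln2$.

A frame incompatible with $\gamma$ either has a defect at a defect square of $\gamma$, or meets one of the segments covering $\gamma$. Each defect square contributes at most $4\sum_bq_b\le1$. For a segment of band $b$, broken frames contribute at most $cL_b^2q_b$. By (5), intact frames contribute at most $cL_bK_b^38^{-K_b}$. These two bounds add up to less than $0.7^{K_b}$. ∎

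We use the Kotecký–Preiss criterion [9] in the form of [15, Theorem 1]. Suppose complex weights $y$ satisfy $\sum|y|e^A<\infty$ and $\sum_{\gamma'\text{ incompatible with }\gamma}|y(\gamma')|e^{A(\gamma')}\le A(\gamma)$ for all $\gamma$. Then the sum of $\prod y$ over compatible families equals

$$\exp\sum_\Gamma\phi(\Gamma)\prod_iy(\gamma_i),$$

and this series converges absolutely. Here $\Gamma=(\gamma_1,\dots,\gamma_n)$ runs over *clusters*, the sequences whose incompatibility graph is connected. The coefficient $\phi$ is symmetric, depends only on that graph, and is 1 when $n=1$. Moreover, for each $\gamma_1$,

$$\sum_{n\ge2}n\sum_{\gamma_2,\dots,\gamma_n}|\phi(\Gamma)|\prod_{i\ge2}|y(\gamma_i)|\le e^{A(\gamma_1)}-1.\tag{11}$$

By Observation 3 and its proof, the hypotheses hold whenever $|y|\le ze^\beta$. In particular $\Xi(0)<\infty$, so the model is normalizable.

Put $\rho(\Gamma)=\phi(\Gamma)\prod z(\gamma_i)$ and $\eta_\Gamma=\sum\eta_{\gamma_i}$. By sign symmetry, $\ln\Xi(\theta)=\sum_\Gamma\rho(\Gamma)\cos(\eta_\Gamma,\theta)$.

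Call a cluster intact if all its frames are intact, and broken otherwise. For an intact cluster, $\eta_\Gamma$ lies in the range of $W$ and so is orthogonal to $\xi$. Equation 10 becomes

$$\ln\mathbb Ee^{i(Wx,j)}=-\tfrac12\|Qj\|^2-\mathcal L_N(j)+F_N(Qj),\tag{12}$$

where

$$\mathcal L_N(j)=\sum_{\Gamma\text{ intact}}\rho(\Gamma)\big(1-\cos(\eta_\Gamma,j)\big),$$

$$F_N(g)=\ln\frac{\mathbb Ee^{U(\xi+g)}}{\mathbb Ee^{U(\xi)}},\qquad U(\theta)=\sum_{\Gamma\text{ broken}}\rho(\Gamma)\cos(\eta_\Gamma,\theta).$$

### 4.2. Intact clusters give the wavelet expansion

An intact cluster lies in a single band. Use $|\sum_{i\le n} a_i|^p\le n^{p-1}\sum|a_i|^p$, together with (11) for $y=ze^\beta$. For $p\ge2$ this gives

$$\sum_{\Gamma\text{ intact},\,n\ge2}|\rho(\Gamma)|\,|(\eta_\Gamma,j)|^p\le c_p\sum_{\gamma\text{ intact}}A(\gamma)z(\gamma)|(\eta_\gamma,j)|^p.\tag{13}$$

Let $j$ be finitely supported. By (9) and (13), high bands contribute little to $\mathcal L_N(j)$, uniformly in $N$. So do large $n$, because (11) leaves a spare factor that is exponential in $n$. The remaining terms do not depend on $N$ once $N$ is large.

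Hence $\mathcal L_N(j)\to\mathcal L(j)$, the same sum on $\mathbb Z^2$. The same bounds show that $t\mapsto\mathcal L(tj)$ is smooth.

Given a test function $f$, write $f=-\operatorname{div}V$ with $V$ smooth and compactly supported. For $k=1,2$, let $j_R(k,v)$ be the flux of $V$ from the square $(v+[0,1)^2)/R$ into its neighbor in direction $e_k$. Put $j_R(3,v)=0$. By the divergence theorem, $(Wx,j_R)=X_R(f)$.

**Object Lemma:** As $R\to\infty$,
$$\mathcal L(j_R)\to\Lambda(f),\qquad\sum_{\Gamma\text{ intact}}\rho(\Gamma)(\eta_\Gamma,j_R)^2\to\operatorname{Var}\Phi(f).$$

**Proof:** Give the triples $(\ell,y,\psi)$ the measure $9^{-\ell}dy\,d\nu'$, and let

$$Y_R=\int\psi\big((Ru-y)/3^\ell\big)f(u)\,du.$$

By scale invariance, $\int(1-\cos Y_R)=\Lambda(f)$ and $\int Y_R^2=\operatorname{Var}\Phi(f)$ for every $R$. The clusters with $n=1$ give the same two integrals for a function $Y_R'$, which is obtained from $Y_R$ by three changes. We show that each change tends to zero in $L^2$.

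*Replacing $\psi$ by $\Pi_{n(\ell)}\psi$.* By Plancherel, the squared error is

$$(2\pi)^{-2}\sum_n\iint|\hat\psi-\widehat{\Pi_n\psi}|^2(\omega)\sum_{\ell:\,n(\ell)=n}|\hat f(R\omega/3^\ell)|^2\,d\omega\,d\nu'.$$

The inner sum is bounded uniformly, since $\hat f(0)=0$ and $\hat f$ decays rapidly. It tends to zero for each $\omega\ne0$, since its levels are bounded above. The relevant $\varepsilon_n$ are summable, so dominated convergence applies.

*Replacing $y$ by $\lfloor y\rfloor$.* By the Sobolev inequality on unit squares, the error is controlled by the $L^2$ norms of the first and second derivatives in $y$. Each derivative replaces $f$ by $R^{-1}\partial f$. The previous step, applied to the derivatives of $f$, shows that the error is $O(1/R)$.

*Adding the wires $\kappa_o$.* By Young's inequality, the squared error is at most

$$\sum_oz_o\min\big(\|\kappa_o\|_2^2\|f\|_1^2,\ \|\kappa_o\|_1^2\|f_R\|_2^2\big).$$

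Since $\|f_R\|_2=O(1/R)$, this tends to zero by (9) and dominated convergence.

It remains to treat clusters with $n\ge2$. Let $v_b(R)$ be the contribution of band $b$ to $\int (Y_R')^2$. The sum $\sum_bv_b(R)$ is bounded, and $v_b(R)=O(R^{-2})$ for each fixed $b$. By (13), these clusters contribute at most $c\sum_bA_bv_b(R)$. This tends to zero because $A_b\to0$. ∎

### 4.3. Broken clusters give Gaussian noise

Let the *size* $|\Gamma|$ be the total number of occupied cells in the frames of $\Gamma$, plus $\sum_i\|\eta_{\gamma_i}\|_1$. It bounds the diameter of $\Gamma$.

Suppose a broken cluster has $n$ frames and $D$ defects, the highest of them in band $b$. Every band that the cluster occupies contains one of its defects. So the Frame Lemma and (7) give $|\Gamma|\le(n+D)L_b^3$. Hence $|\Gamma|^p\le c_p\prod_ie^{\beta(\gamma_i)}$. Applying (11) with $\gamma_1$ broken,

$$\delta_p:=\sup_N\;N^{-2}\sum_{\Gamma\text{ broken}}|\rho(\Gamma)|\,|\Gamma|^p\le c_p\sum_bq_b.$$

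Translation invariance and Hölder's inequality now give

$$|D^pU(\theta)[u_1,\dots,u_p]|\le\delta_p\prod_i\|u_i\|_{r_i}\qquad\text{when }\sum_i1/r_i=1.\tag{14}$$

For the part of $U$ that comes from clusters of size above $t$, we can replace $\delta_p$ by $\delta_{p+1}/t$. Clusters of bounded size are the same on a large torus as on the plane. So the derivatives of $U$ are also defined on $\mathbb Z^2$, and obey the same bounds.

On $\mathbb Z^2$, the Fourier symbols of $Q$ and $C$ are smooth away from $\omega=0$, and their derivatives of order $n$ are $O(|\omega|^{-n})$. By the Mikhlin multiplier theorem, both operators are bounded on $\ell^4$. We take $K_0$ so large that $\delta_2\max(1,\|C\|_{4\to4})\le1/4$.

**Noise Lemma:** There is a smooth function $F$ on $\ell^2$ such that $F_N(Qj)\to F(Qj)$ for every finitely supported $j$. Its Hessian $M=D^2F(0)$ and $F$ itself satisfy:

1. $|F(g)-\tfrac12(g,Mg)|\le c\|g\|_2\|g\|_4^2$.
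2. $M$ is a convolution of norm at most $1/3$. Its symbol has a version for which $M_0(\omega)=\lim_{R\to\infty}M(\omega/R)$ exists for all $\omega\ne0$.
3. $F(g+\tau_vg')\to F(g)+F(g')$ as $|v|\to\infty$, where $\tau_v$ is translation by $v$.

**Proof:** The method follows [12, 4].

*A fixed point equation.* Let $\zeta_t(k,v)$ be independent stationary Ornstein–Uhlenbeck processes with covariance $e^{-|t-t'|}$. On the torus we use those in a centered $N\times N$ box. Put $(\mathcal KY)_t=\int_0^\infty e^{-s}CY_{t-s}\,ds$.

The Langevin equation with drift $-(\theta-g)+C\nabla U(\theta)$ and noise covariance $2C$ preserves the law of $\xi+g$ tilted by $e^U$. Its stationary solution solves

$$\theta^g=g+C^{1/2}\zeta+\mathcal K\nabla U(\theta^g),$$

which has a unique solution by contraction. Thus $\nabla F_N(g)=\mathbb E\nabla U(\theta^g_0)$, and this vanishes at $g=0$ by symmetry. Put $u^g=\theta^g-\theta^0$ and $B(u)=\nabla U(\theta^0+u)-\nabla U(\theta^0)$. Then

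$$u^g=g+\mathcal KB(u^g),\qquad F_N(g)=\int_0^1\mathbb E\big(g,B(u^{\lambda g})_0\big)\,d\lambda.\tag{15}$$

*The limit $N\to\infty$.* The kernels of $Q$, $C$ and $C^{1/2}$ converge in $\ell^2$, since their entries and squared norms are Riemann sums. The Picard iterates for $\theta^0$ converge geometrically in mean square per pixel, uniformly in $N$. We claim that each iterate has a mean square limit at each pixel as $N\to\infty$.

Applying $\nabla U$ preserves this property, by the tail bound after (14). So does averaging in time. To treat $C$ and $C^{1/2}$, note that the fields involved are stationary and odd in $\zeta$. Approximate the limiting value at the origin by an odd function of finitely many of the processes $\zeta(k,v)$. Its translates form a centered, finitely dependent field, for which $\ell^2$ convergence of the kernels suffices. Neither operator increases the approximation error per pixel. This proves the claim.

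Thus $\theta^0$ converges to a stationary field on $\mathbb Z^2$. We use this field to define $B$, $u^g$ and $F$ on the plane by (15). The maps $B$ are uniformly Lipschitz on $\ell^2$ and converge in mean square on finitely supported vectors, and the operators $C$ converge strongly. So the Picard iterates for $u^g$ converge in mean square in $\ell^2$, and $F_N(Qj)\to F(Qj)$.

By (14), $B$ has bounded derivatives of all orders on $\ell^2$. The implicit function theorem, in the space of bounded $\ell^2$-valued processes, shows that $F$ is smooth.

*Statement 1.* Let $H=D^2U(\theta^0)$. By (14) and (15), $\|u^g\|_4\le2\|g\|_4$ and $\|B(u)-Hu\|_2\le\delta_3\|u\|_4^2$. So $u^g$ is within $c\|g\|_4^2$ of $(1-\mathcal KH)^{-1}g$ in $\ell^2$. This gives statement 1, with

$$M=\sum_{n\ge0}\mathbb E\big[H(\mathcal KH)^n\big],\qquad\|M\|\le\frac{\delta_2}{1-\delta_2}\le\frac13.$$

*Statement 2.* Let the operators act on fields $e^{i\omega\cdot v}Y_t(v)$, where $Y$ is stationary and square integrable. Then $H$ acts on $Y$ as an operator $H_\omega$ with $\|H_\omega\|\le\delta_2$ and $\|H_\omega-H_0\|\le c|\omega|$. The operator $C$ acts as

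$$C_\omega=\int C(\omega+\lambda)\,d\mathsf E(\lambda),$$

where $\mathsf E$ is the spectral measure of the translations. For almost every $\omega$, the symbol $M(\omega)$ is the series above with $H_\omega$ and $C_\omega$ in place of $H$ and $C$. We take this as our version.

As $R\to\infty$, $C(\omega/R+\lambda)$ converges for every $\lambda$. For $\lambda\ne0$ this is continuity. For $\lambda=0$ it holds because $Q(\omega/R)$ tends to the projection onto the vector

$$w_0(\omega)=(\omega_1,\ \omega_2,\ 4\omega_1+9\omega_2).$$

By bounded convergence, $C_{\omega/R}$ converges strongly. Hence every term of the geometrically convergent series has a limit.

*Statement 3.* Let $u=u^g$ and $u'=u^{\tau_vg'}$. Up to small mean square errors, uniform in $v$, they are supported near $0$ and near $v$ respectively. After this truncation, only clusters that reach both supports contribute to $B(u+u')-B(u)-B(u')$. This difference therefore tends to zero. By contraction, so does $u^{g+\tau_vg'}-u-u'$. Substituting in (15) gives the claim, since the cross terms vanish in the limit. ∎

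### 4.4. Proof of Theorem 1

For finitely supported $j$, the right side of (12) converges to

$$-\tfrac12\|Qj\|^2-\mathcal L(j)+F(Qj).\tag{16}$$

This is continuous on each finite-dimensional space of vectors $j$. So the laws of the pixel differences converge to a translation-invariant limit. Expression (16) is smooth along lines, so all moments are finite.

The potentials are positive and continuous. Hence (2) passes to the limit for continuous local $\varphi$ that are compactly supported in the differences entering $\Delta_p$. The limit is therefore a Gibbs measure.

Now evaluate (16) at $j+\tau_vj'$ and let $|v|\to\infty$. Each term becomes additive. For the first term this is clear, and for $F$ it is statement 3 of the Noise Lemma. For $\mathcal L$, use

$$|\cos(a+a')-\cos a-\cos a'+1|\le|aa'|.$$

By (9) and (13), the sequences $(\eta_\Gamma,j)$ and $(\eta_\Gamma,j')$ are square summable with weights $|\rho(\Gamma)|$, so their overlap vanishes when one is translated to infinity. Thus characteristic functions factor in the limit, and the measure is mixing. This proves part 1.

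For part 2, take $j=j_R$ and $g_R=Qj_R$. The vector $j_R$ has $O(R^2)$ entries of size $O(1/R)$. So $\|g_R\|_2$ is bounded and $\|g_R\|_4\to0$. By the Object Lemma and the Noise Lemma,

$$\ln\mathbb Ee^{iX_R(f)}=-\Lambda(f)-\tfrac12\big(g_R,(1-M)g_R\big)+o(1).$$

The function $R^{-1}\hat j_R(\omega/R)$, restricted to $[-\pi R,\pi R]^2$, converges in $L^2$ to $(\hat V_1,\hat V_2,0)$. Also $|\omega\cdot\hat V|=|\hat f|$. Statement 2 of the Noise Lemma now gives

$$\big(g_R,(1-M)g_R\big)\to\frac1{(2\pi)^2}\int|\hat f|^2S_G,\qquad S_G=\frac{w_0^T(1-M_0)\,w_0}{|w_0|^4}.$$

The function $S_G$ is homogeneous of degree $-2$, and $0<S_G\le2/|\omega|^2$ almost everywhere. So $X_R(f)$ converges in law to $\Phi(f)+G(f)$, where $G$ is an independent Gaussian field with spectrum $S_G$. Joint convergence follows by linearity in $f$.

Finally, differentiating (16) twice gives

$$\operatorname{Var}X_R(f)=\big(g_R,(1-M)g_R\big)+\sum_{\Gamma\text{ intact}}\rho(\Gamma)(\eta_\Gamma,j_R)^2,$$

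which converges to $\operatorname{Var}G(f)+\operatorname{Var}\Phi(f)$. ∎

## 5. Discussion

Heavy tails at coarse scales do not require coarse filters. Three small filters can produce the joint law of all coarse responses of any wavelet expansion satisfying (3). The only price is a Gaussian term, which can be made as weak as desired but, under the conditions of Theorem 2, cannot be removed.

The construction uses a filter that is not a derivative, and potentials that accept very large responses. These resemble the two nonintuitive features examined in [16]. We do not claim that learned models work by our mechanism, although Observation 1 shows that finite GSM potentials cannot achieve the same result.

Theorem 1 concerns what the model class can express. The potentials are designed, the smallest objects are very large, and nothing is claimed about the fit at the finest scales. The theorem also leaves open whether a non-Gaussian $1/f^2$ limit can occur when all the energies are smooth and grow rapidly at infinity.

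## References

[1] S. Adams, S. Buchholz, R. Kotecký, and S. Müller. Cauchy–Born rule from microscopic models with non-convex potentials. arXiv:1910.13564.

[2] M. Biskup and H. Spohn. Scaling limit for a class of gradient fields with nonconvex potentials. *Ann. Probab.*, 39:224–251, 2011.

[3] S. Buchholz, C. Cotar, and F. Schweiger. Gradient Gibbs measures with non-convex potentials and the universality class of the Gaussian Free Field. arXiv:2608.14526, 2026.

[4] J. Conlon and T. Spencer. A strong central limit theorem for a class of random surfaces. *Commun. Math. Phys.*, 325, 2014.

[5] C. Cotar and J.-D. Deuschel. Decay of covariances, uniqueness of ergodic component and scaling limit for a class of ∇φ systems with non-convex potential. *Ann. Inst. H. Poincaré Probab. Statist.*, 48, 2012.

[6] P. Dario and W. Wu. Massless phases for the Villain model in d ≥ 3. arXiv:2002.02946.

[7] J. Fröhlich and T. Spencer. Massless phases and symmetry restoration in abelian gauge theories and spin systems. *Commun. Math. Phys.*, 83, 1982.

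[8] J. Hájek. A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete*, 14, 1970.

[9] R. Kotecký and D. Preiss. Cluster expansion for abstract polymer models. *Commun. Math. Phys.*, 103:491–498, 1986.

[10] J. Miller, S. Watson, and D. Wilson. The conformal loop ensemble nesting field. *Probab. Theory Related Fields*, 163, 2015.

[11] D. Mumford and B. Gidas. Stochastic models for generic images. *Quart. Appl. Math.*, 59:85–111, 2001.

[12] A. Naddaf and T. Spencer. On homogenization and scaling limit of some gradient perturbations of a massless free field. *Commun. Math. Phys.*, 183, 1997.

[13] S. Roth and M. J. Black. Fields of experts: A framework for learning image priors. In *CVPR*, 2005.

[14] P. Rothemund and E. Winfree. The program-size complexity of self-assembled squares. In *STOC*, 2000.

[15] D. Ueltschi. Cluster expansions and correlation functions. *Moscow Math. J.*, 4, 2004. arXiv:math-ph/0304003.

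[16] Y. Weiss and W. T. Freeman. What makes a good model of natural images? In *CVPR*, 2007.

[17] S. C. Zhu and D. Mumford. Prior learning and Gibbs reaction-diffusion. *IEEE Trans. PAMI*, 19:1236–1250, 1997.
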